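# Optimal topological derivatives and stable junctions in networks of elastic strings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the replacement of a junction in a network of elastic strings by a small subgraph. Leugering and Sokolowski obtained the topological derivative of the energy for a prescribed subgraph in a star. We give this derivative in closed form for general networks at non-resonant frequencies. We then minimize the derivative of the mass-penalized compliance over all subgraphs made of the material of the junction, with free cross-sections. In the plane we prove that no subgraph has a negative derivative if and only if the edges at the junction are fully stressed and each angle between neighbouring edges is at least an explicit function of their strains. When the longitudinal and transverse stiffnesses differ, we also find, for a class of planar junctions, the exact angle below which $N$ new nodes can produce a negative derivative. At loaded junctions, no bound on $N$ then suffices.

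*2020 Mathematics Subject Classification.* 34B45, 49Q10, 74P05, 74P15.

*Key words and phrases.* Metric graphs, topological derivative, Steklov–Poincaré matrix, compliance, optimal junctions.

## 1. Introduction

The stiffness of an elastic network depends on the way in which its members meet. A junction can be opened into a ring, split into several junctions, or reinforced by a fine mesh. The topological derivative measures the first order effect of one such operation. To decide whether a junction should be kept, one has to control this derivative for all operations at once.

Topological derivatives on metric graphs were introduced by Leugering and Sokolowski [13, 14]. In [14, Theorem 6.1] they replace the unloaded centre of a star of strings by a given small subgraph without internal nodes. They express the derivative of the energy through a polarization matrix, which is defined by an auxiliary boundary value problem. Gugat, Qian and Sokolowski [8, 9] treat the insertion of a small cycle in control problems for the wave equation. For quantum graphs with shrinking edges, convergence was proved by Berkolaiko, Latushkin and Sukhtaiev [1] and by Cacciapuoti [5]. Borisov [2] obtained convergent expansions of the resolvent for general scalar operators. In these works the inserted graph is prescribed.

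Optimization over all layouts is classical for trusses, which have no transverse stiffness. It rests on the virtual displacements of Michell [15]; see Hemp [11], Bouchitté and Buttazzo [3], and Bouchitté, Gangbo and Seppecher [4]. Section 4 adapts this duality to strings. The rotating fields and polygons of Sections 5 and 6 are analogues of Michell's fans and of their finite versions, for which see Prager [16] and Graczykowski and Lewiński [7]. Gurtner and Durand [10] use affine trial fields to derive conditions on the junctions of the stiffest isotropic beam networks.

We strengthen [14, Theorem 6.1] as follows. Theorem 3.1 gives the polarization matrix in closed form, for any network and any connected inclusion, away from resonance. The remaining results concern junctions and inclusions made of one material, with free cross-sections.

- Theorem 4.1 identifies the infimum of the topological derivative over all inclusions. Below the first resonance, it shows that this infimum is the derivative of the optimal cost, even though the inclusion may change with its size.
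- Theorem 5.1, the main result, decides by one explicit inequality per angle whether a fully stressed planar junction can be improved to first order by any inclusion. It holds for every degree, every nodal load and every ratio of the two stiffnesses. Junctions that are not fully stressed can always be improved.
- Theorem 6.1 gives, for unequal stiffnesses and a class of planar junctions, the exact threshold for inclusions with at most $N$ new nodes. It follows that testing finitely many topologies cannot replace Theorem 5.1.

To our knowledge, the criterion and the thresholds are new. For loaded junctions in space we obtain only a variational criterion.

We now fix the notation. Let $G=(V,E)$ be a finite connected graph in $\mathbf R^d$, $d\ge2$, with straight edges. An edge $e$ has length $\ell_e$, a constant symmetric positive definite stiffness matrix $K_e$, and a constant density $m_e>0$. Displacements $u_v$ are prescribed on a nonempty set $V_D\subset V$, and forces $g_v$ act at the other nodes. Put $d_{ev}=1$ if $e$ ends at $v$ and $d_{ev}=-1$ if it starts there. The time-harmonic displacement is a continuous function $r:G\to\mathbf R^d$ with

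$$
\begin{cases}
K_er_e''+\omega^2m_er_e=0 & \text{on }(0,\ell_e),\\
r(v)=u_v, & v\in V_D,\\
\sum_{e\ni v}d_{ev}K_er_e'(v)=g_v, & v\notin V_D .
\end{cases}\tag{1.1}
$$

Let $\mathcal V$ be the space of continuous, edgewise $H^1$ functions that vanish on $V_D$, and set

$$
a(r,z)=\int_G\big(Kr'\cdot z'-\omega^2m\,r\cdot z\big),\qquad
\mathcal E(r)=\tfrac12a(r,r)-\sum_{v\notin V_D}g_v\cdot r(v).\tag{1.2}
$$

We assume throughout that $\omega^2\ge0$ is not an eigenvalue of the homogeneous problem. Then (1.1) has a unique solution $r^0$, which is the critical point of $\mathcal E$ under the Dirichlet conditions. We write $\mathcal E(G)=\mathcal E(r^0)$ and denote the lowest eigenvalue by $\lambda_1(G)>0$.

## 2. Inclusions and their Steklov–Poincaré matrices

Fix a node $v\notin V_D$ and place it at the origin. Its $n\ge2$ edges start at $v$ and have distinct unit directions $\mathbf e_1,\dots,\mathbf e_n$. The strains and forces at the junction are

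$$
w_j=(r_j^0)'(0),\qquad F_j=K_jw_j\quad(1\le j\le n),\qquad F_0=g_v .\tag{2.3}
$$

By (1.1), $F_0+\dots+F_n=0$. The junction is *loaded* if $F_0\ne0$.

Fix $\rho_j\in(0,1]$. The *terminals* are the points $x_j=\rho_j\mathbf e_j$, together with $x_0=0$ if the junction is loaded. Sums over $j$ without limits run over the terminals. Let $B$ be the closed unit ball.

**Definition 2.1.** An *inclusion* is a finite connected network $H\subset B$ with straight edges and coefficients $K_e,m_e$ as above, whose vertices include the terminals. Edges may cross or overlap without being joined. For small $\delta>0$, the network $G^\delta_H$ is obtained by removing the segments $[0,\delta x_j)$, $1\le j\le n$, from $G$ and attaching $\delta H$ at the points $\delta x_j$. The coefficients of $H$ are not rescaled, and the force $F_0$ continues to act at the origin.

The static Steklov–Poincaré matrix of $H$ is the symmetric matrix given by

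$$
\Lambda_H\Phi\cdot\Phi=\min\Big\{\int_HKU'\cdot U' : U(x_j)=\Phi_j\Big\}.
$$

Minimizers are affine on the edges. Thus $\Lambda_H$ is the Schur complement, onto the terminals, of the graph Laplacian with matrix weights $K_e/\ell_e$. Its kernel consists of the constant displacements, to which $F=(F_j)$ is orthogonal. With $\Lambda_H^+$ the pseudoinverse, the compliance and the mass of $H$ are

$$
C_H=\Lambda_H^+F\cdot F=\max_U\Big\{2\sum_jF_j\cdot U(x_j)-\int_HKU'\cdot U'\Big\},\qquad M_H=\int_Hm .\tag{2.4}
$$

A maximizer $U_H$ satisfies

$$
\int_HKU_H'\cdot Z'=\sum_jF_j\cdot Z(x_j)\qquad\text{for all } Z\in H^1(H).\tag{2.5}
$$

The star $S=\bigcup_{j=1}^n[0,x_j]$, with the coefficients of $G$, is itself an inclusion. For it,

$$
C_S=\sum_{j=1}^n\rho_jF_j\cdot w_j,\qquad M_S=\sum_{j=1}^n\rho_jm_j .
$$

## 3. Expansion of the energy

Denote by $\mathcal V^\delta$, $a^\delta$ and $\mathcal E^\delta$ the space, the form and the energy for $G_H^\delta$. Let $\chi_j$ be affine on the shortened edge $[\delta\rho_j,\ell_j]$, with $\chi_j(\delta\rho_j)=1$ and $\chi_j(\ell_j)=0$.

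Given $z\in\mathcal V^\delta$, define $z^1$ to be $z-z(\delta x_1)$ on $\delta H$, to be $\chi_j\,(z(\delta x_j)-z(\delta x_1))$ on the $j$-th shortened edge, and to be zero elsewhere. Then $z-z^1$ is constant on $\delta H$. After the shortened edges are stretched affinely to their original lengths, it defines an element $z^0\in\mathcal V$. We use the norm

$$
\|z\|^2=\|z^0\|_{H^1(G)}^2+\int_{\delta H}Kz'\cdot z' .
$$

**Lemma 3.1.** *Fix $H$. For small $\delta$, the operator defined by $a^\delta$ on $\mathcal V^\delta$ is invertible. It and its inverse are bounded uniformly in $\delta$, and $\|z\|_\infty+\|z\|_{H^1}\le C\|z\|$. If $\omega^2<\lambda_1(G)$, then $a^\delta$ is positive definite for small $\delta$.*

*Proof.* The Cauchy–Schwarz inequality along paths in $\delta H$ gives $\|z^1\|_\infty\le C\delta^{1/2}\|z\|$. The same bound holds for the $H^1$ norm of $z^1$ outside $\delta H$. This proves the norm estimate, and also

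$$
a^\delta(y,z)=a(y^0,z^0)+\int_{\delta H}Ky'\cdot z'+O(\delta^{1/2})\|y\|\,\|z\| .
$$

The map $z\mapsto(z^0,z^1|_{\delta H})$ is a bijection onto $\mathcal V\times\{y\in H^1(\delta H):y(\delta x_1)=0\}$. On this product the leading form is block diagonal. Its first block is independent of $\delta$ and is invertible by the Fredholm alternative; it is coercive if $\omega^2<\lambda_1(G)$. Its second block is the identity. Invertibility and coercivity persist under a small perturbation. □

For $U\in H^1(H)$ we define a trial displacement $\hat r$. It equals $r^0(v)+\delta U(\cdot/\delta)$ on $\delta H$, equals $r_j^0+\chi_j\eta_j$ on the shortened edges, and equals $r^0$ elsewhere. Continuity requires

$$
\eta_j=r^0(v)+\delta U(x_j)-r_j^0(\delta\rho_j)=\delta\big(U(x_j)-\rho_jw_j\big)+O(\delta^2).
$$

Let $\mathcal E^{\rm out}$ be the part of $\mathcal E^\delta$ outside $\delta H$. By integration by parts, its first variation at $r^0$ in a direction $z\in\mathcal V^\delta$ is

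$$
-\sum_{j=1}^nK_j(r_j^0)'(\delta\rho_j)\cdot z(\delta x_j)=-\sum_{j=1}^n\big(F_j+O(\delta)\big)\cdot z(\delta x_j).\tag{3.6}
$$

**Lemma 3.2.** *We have*

$$
\begin{aligned}
-2\big(\mathcal E^\delta(\hat r)-\mathcal E(G)\big)=\delta\Big\{&2\sum_jF_j\cdot U(x_j)-\int_HKU'\cdot U'+\omega^2\int_Hm\,|r^0(v)+\delta U|^2\\
&-C_S-\omega^2M_S|r^0(v)|^2\Big\}+O(\delta^2).
\end{aligned}\tag{3.7}
$$

*The remainder depends on $H$ and $U$ only through a bound for the values $|U(x_j)|$.*

*Proof.* Removing the segments and the load at $v$ gives

$$
\mathcal E^{\rm out}(r^0)=\mathcal E(G)-\tfrac\delta2\big(C_S-\omega^2M_S|r^0(v)|^2\big)+F_0\cdot r^0(v)+O(\delta^2).
$$

By (3.6), the corrections $\chi_j\eta_j$ add $\delta C_S-\delta\sum_{j=1}^nF_j\cdot U(x_j)+O(\delta^2)$. The inclusion contributes exactly

$$
\frac\delta2\int_H\big(KU'\cdot U'-\omega^2m\,|r^0(v)+\delta U|^2\big),
$$

together with $-F_0\cdot(r^0(v)+\delta U(0))$ in the loaded case. Adding these terms gives (3.7). □

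**Theorem 3.1.** *For every fixed inclusion $H$ and all small $\delta$, problem (1.1) on $G^\delta_H$ has a unique solution, and*

$$
\mathcal E(G_H^\delta)=\mathcal E(G)-\frac\delta2\Big\{(\Lambda_H^+-\Lambda_S^+)F\cdot F+\omega^2(M_H-M_S)|r^0(v)|^2\Big\}+O(\delta^2).\tag{3.8}
$$

*Proof.* The solution $r^\delta$ exists and is unique by Lemma 3.1. Take $U=U_H$ and consider the first variation of $\mathcal E^\delta$ at $\hat r$ in a direction $z$. By (2.5), the stiffness term on $\delta H$ equals $\sum_jF_j\cdot z(\delta x_j)$. It cancels the load at the origin and the leading part of (3.6). The inertial term on $\delta H$ and the terms containing $\eta_j$ are $O(\delta)\|z\|$.

Lemma 3.1 now gives $\|\hat r-r^\delta\|=O(\delta)$. Since $r^\delta$ is a critical point,

$$
\mathcal E^\delta(\hat r)-\mathcal E^\delta(r^\delta)=\tfrac12a^\delta(\hat r-r^\delta,\hat r-r^\delta)=O(\delta^2).
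$$

Hence (3.8) follows from (3.7) and (2.4). □

**Remark 3.1.** In the variables $(r^0(v),F)$, the polarization matrix is therefore

$$
P=\tfrac12\operatorname{diag}\big(\omega^2(M_S-M_H)I,\ \Lambda_S^+-\Lambda_H^+\big).
$$

It does not depend on the rest of the network, and no auxiliary problem on $G$ has to be solved.

## 4. Optimization over all inclusions

From now on, the edges at $v$ and the edges of all inclusions are made of one material, with longitudinal stiffness $\kappa>0$ and transverse stiffness $\kappa^\perp>0$. An edge with direction $\mathbf e$ and cross-section $m_e$ has density $m_e$ and stiffness

$$
K_e=m_eK(\mathbf e),\qquad K(x)=\kappa\,\frac{xx^T}{|x|^2}+\kappa^\perp\Big(I-\frac{xx^T}{|x|^2}\Big).\tag{4.9}
$$

The cross-sections in $H$ are arbitrary positive numbers. We write $|w|_x=(K(x)w\cdot w)^{1/2}$.

Fix $\alpha>0$ and consider the cost

$$
\mathcal J(G)=-2\mathcal E(G)+\alpha\int_Gm .
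$$

For homogeneous Dirichlet data this is the compliance with a penalty on the mass, as in [14, Section 7]. Put $\gamma=(\alpha+\omega^2|r^0(v)|^2)^{1/2}$. By Theorem 3.1, the topological derivative of $\mathcal J$ for the inclusion $H$ is

$$
\mathcal T_H=C_H+\gamma^2M_H-C_S-\gamma^2M_S .\tag{4.10}
$$

**Definition 4.1.** The *optimal topological derivative* is $\mathcal T_*=\inf_H\mathcal T_H$. Since $\mathcal T_S=0$, it is nonpositive. The junction is *stable* if $\mathcal T_*=0$.

A map $u:X\to\mathbf R^d$, where $X\subset\mathbf R^d$, is called *admissible* if

$$
|u(x)-u(y)|_{x-y}\le|x-y|\qquad\text{for all distinct }x,y\in X.\tag{4.11}
$$

Admissible maps are uniformly Lipschitz and form a convex set. On a convex set with nonempty interior, a Lipschitz map is admissible if and only if, almost everywhere, $|\nabla u\,\mathbf e|_{\mathbf e}\le1$ for all unit vectors $\mathbf e$. One implication follows by differentiation, and the other by mollifying and integrating along segments.

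If $X$ contains the terminals and is finite or equal to $B$, let $W_X$ be the maximum of $\sum_jF_j\cdot u(x_j)$ over the admissible maps on $X$. It is attained by compactness, because adding a constant to $u$ does not change the sum.

**Lemma 4.1.** *For such $X\subset B$, the infimum of $C_H+\gamma^2M_H$ over the inclusions with vertices in $X$ is $2\gamma W_X$.*

*Proof.* Let $u$ be admissible, and let $U$ be the edgewise affine interpolant of $\gamma u$ on $H$. Then $\int_HKU'\cdot U'\le\gamma^2M_H$, so (2.4) gives $C_H+\gamma^2M_H\ge2\gamma W_X$.

Suppose that $X$ is finite. The constraints (4.11) are convex, and $u=0$ satisfies them strictly. Lagrange duality provides numbers $\lambda_{xy}\ge0$, one for each pair of points, such that

$$
2W_X=\max_u\Big\{2\sum_jF_j\cdot u(x_j)-\sum_{\{x,y\}}\lambda_{xy}\frac{|u(x)-u(y)|_{x-y}^2}{|x-y|}\Big\}+\sum_{\{x,y\}}\lambda_{xy}|x-y|,
$$

where $u$ is now unconstrained. Let $H$ be the complete graph on $X$ with cross-sections $\lambda_{xy}/\gamma+\varepsilon$. Multiplying the identity by $\gamma$ and putting $U=\gamma u$ shows that $C_H+\gamma^2M_H\le2\gamma W_X+O(\varepsilon)$.

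For $X=B$, take increasing finite sets $X_k$ that contain the terminals and have dense union. Choose maximizers on $X_k$ that vanish at $x_1$. A diagonal subsequence converges on the union, and its limit extends to an admissible map on $B$. Hence $W_{X_k}\downarrow W_B$, which completes the proof. □

The remainder in (3.8) depends on $H$. The next theorem shows that, below resonance, one may nevertheless optimize before letting $\delta\to0$.

**Theorem 4.1.** *The optimal topological derivative is*

$$
\mathcal T_*=2\gamma W_B-C_S-\gamma^2M_S .\tag{4.12}
$$

*Suppose that $\omega^2<\lambda_1(G)$. Let $\mathcal H^\delta$ be the set of inclusions with $\omega^2<\lambda_1(G_H^\delta)$, which contains every inclusion if $\omega=0$. There are $C,\delta_0>0$, independent of $H$, such that*

$$
\mathcal J(G_H^\delta)\ge\mathcal J(G)+\delta\mathcal T_*-C\delta^2\qquad(0<\delta<\delta_0,\ H\in\mathcal H^\delta).\tag{4.13}
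$$

*Moreover, $\inf_{H\in\mathcal H^\delta}\mathcal J(G_H^\delta)=\mathcal J(G)+\delta\mathcal T_*+o(\delta)$.*

*Proof.* Formula (4.12) is Lemma 4.1. Let $u$ attain $W_B$, with $u(0)=0$, and put $b=\max_B|u|$. For small $\delta$ define $\gamma_\delta>0$ by

$$
\gamma_\delta^2=\gamma^2-2\delta\omega^2\gamma b\,|r^0(v)| .
$$

For $U=\gamma_\delta u|_H$ we have, almost everywhere on $H$,

$$
KU'\cdot U'\le m\gamma_\delta^2\le m\big(\alpha+\omega^2|r^0(v)+\delta U|^2\big).
$$

If $H\in\mathcal H^\delta$, the solution minimizes $\mathcal E^\delta$, so $\mathcal E(G_H^\delta)\le\mathcal E^\delta(\hat r)$. Adding the mass penalty to (3.7) gives

$$
\mathcal J(G_H^\delta)-\mathcal J(G)\ge\delta\big(2\gamma_\delta W_B-C_S-\gamma^2M_S\big)-C\delta^2,
$$

with $C$ independent of $H$. Since $\gamma_\delta=\gamma+O(\delta)$, this proves (4.13).

By Lemma 3.1, each fixed $H$ belongs to $\mathcal H^\delta$ for small $\delta$. Applying Theorem 3.1 with $\mathcal T_H$ arbitrarily close to $\mathcal T_*$ gives the matching upper bound. □

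We call the junction *fully stressed* if

$$
|w_j|_{\mathbf e_j}=\gamma,\qquad j=1,\dots,n.\tag{4.14}
$$

**Lemma 4.2.** *(a) Let $X\subset B$ be finite or equal to $B$, and let it contain $0$ and the terminals. Then $\mathcal T_H\ge0$ for all inclusions with vertices in $X$ if and only if (4.14) holds and some admissible map on $X$ satisfies*

$$
u(s\mathbf e_j)=sw_j/\gamma\qquad\text{whenever } 0\le s\le\rho_j,\ s\mathbf e_j\in X.\tag{4.15}
$$

*(b) The junction is stable if and only if (4.14) holds and there is an admissible map on $\mathbf R^d$, positively homogeneous of degree one, with $u(\mathbf e_j)=w_j/\gamma$ for all $j$.*

*Proof.* (a) Let $u$ be admissible with $u(0)=0$. If $X$ is finite, interpolate $u$ affinely between consecutive points of $X$ on each edge of $S$. Put $u_j(s)=u(s\mathbf e_j)$. Expanding the square gives

$$
\begin{aligned}
&C_S+\gamma^2M_S-2\gamma\sum_jF_j\cdot u(x_j)\\
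&\qquad=\sum_{j=1}^nm_j\int_0^{\rho_j}\Big(|w_j-\gamma u_j'|_{\mathbf e_j}^2+\gamma^2\big(1-|u_j'|^2_{\mathbf e_j}\big)\Big)\,ds .
\end{aligned}\tag{4.16}
$$

Both terms in the integrand are nonnegative. By Lemma 4.1, all the derivatives in question are nonnegative exactly when (4.16) vanishes for some $u$. This is equivalent to (4.14) and (4.15).

(b) Sufficiency follows from (a). Conversely, let $u$ be given by (a) with $X=B$, and put

$$
u_\lambda(x)=\frac1\lambda\int_\lambda^{2\lambda}e^su(e^{-s}x)\,ds,\qquad|x|\le e^\lambda .
$$

These maps are admissible by convexity, and $u_\lambda(\mathbf e_j)=w_j/\gamma$ for large $\lambda$. For fixed $s$ and $x$ we have $e^su_\lambda(e^{-s}x)-u_\lambda(x)=O(1/\lambda)$. A locally uniform limit along a sequence $\lambda\to\infty$ has the required properties. □

**Remark 4.1.** If $\kappa=\kappa^\perp$, inclusions whose only vertices are the terminals suffice. Indeed, a Schur complement of the Laplacian of a connected weighted graph is again such a Laplacian [6]. Hence $\Lambda_H\Phi\cdot\Phi=\sum_{j<k}c_{jk}|\Phi_j-\Phi_k|^2$ with $c_{jk}\ge0$. The chords $[x_j,x_k]$ with $c_{jk}>0$ and cross-sections $c_{jk}|x_j-x_k|/\kappa$ have the same Steklov–Poincaré matrix. Testing the definition of $\Lambda_H$ with $U(x)=x$ shows that their mass $\kappa^{-1}\sum_{j<k} c_{jk}|x_j-x_k|^2$ is at most $M_H$. Section 6 shows that, in the plane, this reduction fails for every $\kappa\ne\kappa^\perp$.

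## 5. Stable junctions in the plane

Let $d=2$ and identify $\mathbf R^2$ with $\mathbf C$. Write $\mathbf e_j=e^{\mathrm i\theta_j}$ with $\theta_1<\dots<\theta_n<\theta_{n+1}=\theta_1+2\pi$. Put

$$
\mu=\sqrt{\frac{\max(\kappa,\kappa^\perp)}{\min(\kappa,\kappa^\perp)}},\qquad
\sigma=\begin{cases}\sqrt{\kappa^\perp},&\kappa\le\kappa^\perp,\\ \mathrm i\sqrt\kappa,&\kappa>\kappa^\perp,\end{cases}\qquad
\Omega=\Big\{x+\mathrm iy:\frac{x^2}{\mu^2}+y^2\le1\Big\}.
$$

Condition (4.11) becomes

$$
\sigma\,\frac{u(z)-u(z')}{z-z'}\in\Omega .\tag{5.17}
$$

We parametrize $\partial\Omega$ clockwise by $Q(t)=\mu\cos t-\mathrm i\sin t$. Define $L>0$ and a continuous function $\nu$ by

$$
\cos t+\mathrm i\mu\sin t=L(t)e^{\mathrm i\nu(t)},\qquad \nu(0)=0 .
$$

Thus $\nu(t)=\arctan(\mu\tan t)$ for $|t|<\pi/2$. The function $\nu$ is odd, and $\nu(t+\pi)=\nu(t)+\pi$. Its derivative $\nu'=\mu/L^2$ lies in $[1/\mu,\mu]$ and is nonincreasing on $[0,\pi/2]$. The outer normal at $Q(t)$ is $e^{-\mathrm i\nu(t)}$, and

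$$
Q'(t)=-\mathrm iL(t)e^{-\mathrm i\nu(t)},\qquad Q(t)-Q(s)=2\sin\frac{t-s}2\;Q'\Big(\frac{t+s}2\Big).\tag{5.18}
$$

Let $\Gamma$ be the even, $2\pi$-periodic function with $\Gamma(t)=\mu t-\nu(t)$ on $[0,\pi]$. Then $\nu'+|\Gamma'|=\mu$. For $t,t'\in\mathbf R/2\pi\mathbf Z$, choose representatives with $t\le t'<t+2\pi$ and define

$$
D(t,t')=\frac{\nu(t')-\nu(t)}2+\frac{|\Gamma(t')-\Gamma(t)|}2 .\tag{5.19}
$$

A fully stressed junction has *phases* $t_j\in\mathbf R/2\pi\mathbf Z$, defined by

$$
\frac{\sigma w_j}{\gamma\,\mathbf e_j}=Q(t_j),\qquad t_{n+1}=t_1 .\tag{5.20}
$$

We now turn Lemma 4.2(b) into a minimum time problem. A homogeneous Lipschitz map has the form $\sigma u(z)=z\,q(\arg z)$, with $q$ Lipschitz and $2\pi$-periodic. At a point of argument $\theta$, the derivative of $\sigma u$ in the direction $\mathbf e=e^{\mathrm i(\theta+\psi)}$, divided by $\mathbf e$, equals

$$
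q+q'e^{-\mathrm i\psi}\sin\psi=q-\tfrac{\mathrm i}2q'+\tfrac{\mathrm i}2q'e^{-2\mathrm i\psi}.
$$

As $\psi$ varies, these values describe a circle. Hence $u$ is admissible on the plane, or on a convex sector, exactly when

$$
\Delta(\theta):=\Big\{\zeta:\big|\zeta-q(\theta)+\tfrac{\mathrm i}2q'(\theta)\big|\le\tfrac12|q'(\theta)|\Big\}\subset\Omega\tag{5.21}
$$

for almost every $\theta$ in the corresponding range.

**Definition 5.1.** A *path* is a Lipschitz curve $q$ on a compact interval that satisfies (5.21) almost everywhere. Its *duration* is the length of the interval.

Constant curves in $\Omega$ are paths. So are the rotations $q=p+ce^{-2\mathrm i\theta}$ along circles in $\Omega$; for them, $\Delta$ is the disc bounded by the circle.

Let $\Sigma_t$ be the disc with radius $L(t)/\mu$ and centre

$$
Q(t)-\mu^{-1}L(t)e^{-\mathrm i\nu(t)}=(\mu-\mu^{-1})\cos t .
$$

The identity

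$$
\big|Q(s)-(\mu-\mu^{-1})\cos t\big|^2-\mu^{-2}L(t)^2=(\mu^2-1)(\cos s-\cos t)^2
$$

shows that $\Sigma_t\subset\Omega$. If $\mu>1$, this disc touches $\partial\Omega$ exactly at $Q(\pm t)$.

It is the largest disc in $\Omega$ that contains $Q(t)$. For $t\notin\pi\mathbf Z$, a larger tangent disc would contain $Q(-t)$ in its interior. For $t\in\pi\mathbf Z$, its radius $1/\mu$ is the radius of curvature. Smaller tangent discs touch $\partial\Omega$ only once.

If $q=Q(\tau)$ and $q'=\tau'Q'(\tau)$ at some instant, then $\Delta$ has centre $Q(\tau)-\frac12\tau'L(\tau)e^{-\mathrm i\nu(\tau)}$. Therefore (5.21) is equivalent to

$$
0\le\tau'\le2/\mu .\tag{5.22}
$$

This gives two kinds of paths between boundary points.

- A *slide* follows $\partial\Omega$ with $\tau'=2/\mu$.
- A *jump* rotates along $\partial\Sigma_{k\pi-s}$ from $Q(k\pi-s)$ to $Q(k\pi+s)$, where $k\in\mathbf Z$ and $0<s<\pi$. The radius turns through $2\nu(s)$, so the duration is $\nu(s)$. This is half the increment of $\nu$, while $\Gamma$ has the same value at both ends.

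We first show that a shortest path can cross the interior only by jumps.

**Lemma 5.1.** *Two distinct points of $\partial\Omega$ are joined by a path of least duration. On each component of the set of times at which such a path is in the interior of $\Omega$, it is a jump.*

*Proof.* A slide joins the two points. Every path satisfies $|q'|\le2$. Condition (5.21) says that $q+q'e^{-\mathrm i\psi}\sin\psi\in\Omega$ for all $\psi$, which is a closed convex condition on $(q,q')$. Extend a minimizing sequence by constants to a common interval. A subsequence converges uniformly, with weak-$*$ convergence of the derivatives, and the limit gives a shortest path $q$. This path is injective, since loops can be removed.

Suppose that $q(\theta_0)$ is an interior point. Choose $a<\theta_0<b$, with $b-a<\pi/2$, so that the closed disc $O$ of radius $2(b-a)$ about $q(a)$ lies in the interior of $\Omega$. Let $pz+c\bar z$ be the real-linear map that agrees with $zq(\arg z)$ on the rays of arguments $a$ and $b$. Put $\hat q(\theta)=p+ce^{-2\mathrm i\theta}$. By injectivity, $c\ne0$.

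The arc $\hat q([a,b])$ is shorter than a half circle, so it lies in $O$, as does $q([a,b])$. Each remaining point $\hat q(\theta)$, $b<\theta<a+\pi$, is the difference quotient of $pz+c\bar z$ along a chord of direction $\theta$ between the two rays. It is thus also a difference quotient of $zq(\arg z)$ on a convex sector, and belongs to $\Omega$. Hence the whole circle lies in $\Omega$, and $\hat q$ is a path.

This circle touches $\partial\Omega$ at some point $\zeta$. Otherwise a slightly larger circle through $q(a)$ and $q(b)$ would lie in $\Omega$, and rotation along it would take less time.

For any path, $\zeta$ is not in the interior of $\Delta(\theta)$. Where $q\ne\zeta$, expanding the square in (5.21) turns this into

$$
-\frac{d}{d\theta}\arg(\zeta-q)=\operatorname{Im}\frac{q'}{\zeta-q}\le1,\tag{5.23}
$$

with equality exactly when $\zeta\in\partial\Delta(\theta)$. For $\hat q$, equality holds throughout. The curves $q$ and $\hat q$ have the same endpoints and stay in $O$, so the integrals of the left side over $[a,b]$ agree. Thus equality holds almost everywhere for $q$ as well.

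It follows that $\Delta(\theta)$ is the disc tangent to $\partial\Omega$ at $\zeta$ whose boundary passes through $q(\theta)$. Its centre is a smooth function $p_\zeta(q)$ of $q\in O$. Both $q$ and $\hat q$ solve $q'=2\mathrm i(p_\zeta(q)-q)$ with the same initial value, so they coincide on $[a,b]$.

On each component in the statement, $q$ is therefore a rotation along one fixed circle in $\Omega$. Its endpoints are distinct points of $\partial\Omega$. This forces $\mu>1$, and the circle is $\partial\Sigma_t$ for some $t\notin\pi\mathbf Z$. The arc runs from one contact point to the other, so it is a jump. □

**Lemma 5.2.** *The least duration of a path from $Q(t)$ to $Q(t')$ is $D(t,t')$.*

*Proof.* We may assume that $t<t'<t+2\pi$. Let $q:[0,T]\to\Omega$ be a shortest path, and let $Z=q^{-1}(\partial\Omega)$. On each component of the complement of $Z$, replace the jump by the boundary arc whose parameter increases affinely from $k\pi-s$ to $k\pi+s$. The slope is $2s/\nu(s)\le2\mu$. The new curve is thus $Q\circ\tau$, with $\tau$ Lipschitz and $\tau(0)=t$.

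The curves $q$ and $Q\circ\tau$ agree on $Z$, so their derivatives agree almost everywhere on $Z$. There (5.22) holds. Consequently $\tau$ is nondecreasing on $[0,T]$, and $\tau(T)\in t'+2\pi\{0,1,\dots\}$. Moreover,

$$
2|Z|\ge\int_Z\mu\tau'=\int_Z(\nu\circ\tau)'+\int_Z|(\Gamma\circ\tau)'| .
$$

On each complementary interval, the increment of $\nu\circ\tau$ is twice the length of the interval, and the increment of $\Gamma\circ\tau$ is zero. Summing gives

$$
2T\ge\nu(\tau(T))-\nu(t)+|\Gamma(t')-\Gamma(t)|\ge2D(t,t').
$$

To attain this bound, note that $(t,t')$ contains at most two multiples of $\pi$.

- If it contains none, slide from $t$ to $t'$.
- If it contains only $k\pi$, jump across $k\pi$ with $s=\min(k\pi-t,\,t'-k\pi)$, and slide over the rest of $[t,t']$.
- If it contains $k\pi$ and $(k+1)\pi$, put $s_0=k\pi-t$ and $s_1=t'-(k+1)\pi$, so that $s_0+s_1<\pi$. Jump to $k\pi+s_0$, slide to $(k+1)\pi-s_1$, and jump to $t'$.

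In each case there is at most one slide, and $\Gamma$ is monotone along it. Since $\mu=\nu'+|\Gamma'|$, the total duration is $D(t,t')$. □

We arrive at the main result.

**Theorem 5.1.** *Let $d=2$, and let the junction and the inclusions be made of the material (4.9). The junction, loaded or not, is stable if and only if it is fully stressed and*

$$
\theta_{j+1}-\theta_j\ge D(t_j,t_{j+1}),\qquad j=1,\dots,n,\tag{5.24}
$$

*where $D$ is given by (5.19) and the phases by (5.20).*

*Proof.* By Lemma 4.2(b) and (5.21), a junction is stable exactly when it is fully stressed and there is a path on $[\theta_1,\theta_{n+1}]$ with $q(\theta_j)=Q(t_j)$ for all $j$. Paths can be concatenated, and they can be prolonged by constants. By Lemma 5.2, such a path exists if and only if (5.24) holds. □

**Example 5.1.** Suppose that the junction is fully stressed and all strains are longitudinal, so that $w_j=\pm\gamma\kappa^{-1/2}\mathbf e_j$. The phases are $\pm\pi/2$ if $\kappa>\kappa^\perp$, and $0$ or $\pi$ otherwise. Neighbours of the same sign impose no condition. The junction is stable exactly when every angle between neighbours of opposite signs is at least

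$$
\frac\pi2\max\Big(1,\sqrt{\kappa^\perp/\kappa}\Big).
$$

For $\kappa\ge\kappa^\perp$ this is the right angle familiar from Michell trusses. For $\kappa^\perp>4\kappa$, tension and compression cannot both occur at a stable junction of this kind.

**Remark 5.1.** Inequality (5.23) bounds the rate at which $q$ turns when seen from $\partial\Omega$. The minimum time problem is thus related to the visual angle metric of Klén, Lindén, Vuorinen and Wang [12]. The description of a class of maps by a planar region, as in (5.17), resembles the scaled relative graphs of [17].

## 6. Inclusions with a bounded number of new nodes

We remain in the plane. A vertex of an inclusion is a *new node* if it does not lie on $S$. The inclusions used in [14, Sections 4–6] have no new nodes. We ask how many are needed to detect a failure of (5.24), and begin with the chords between two rays.

**Lemma 6.1.** *Let $0<\tau'-\tau<2\pi$. Let $z,z'\ne0$ satisfy $\arg(z'/z)=\psi$, where $2\nu\big(\frac{\tau'-\tau}4\big)\le\psi<\pi$. Then*

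$$
\zeta=\frac{Q(\tau')z'-Q(\tau)z}{z'-z}\in\Omega .
$$

*Proof.* Consider the principal argument

$$
\Theta(\xi)=\operatorname{Arg}\frac{Q(\tau)-\xi}{Q(\tau')-\xi}.
$$

The quotient is a negative real number only on the chord from $Q(\tau)$ to $Q(\tau')$. Hence $\Theta$ is bounded and harmonic outside $\Omega$, with $\Theta(\infty)=0$.

By (5.18), its value at $Q(s)$, for $\tau'<s<\tau+2\pi$, is

$$
\nu\Big(\frac{\tau'+s}2\Big)-\nu\Big(\frac{\tau+s}2\Big)\le2\nu\Big(\frac{\tau'-\tau}4\Big).
$$

The inequality holds because $\nu'$ is even, $\pi$-periodic and nonincreasing on $[0,\pi/2]$. For $\tau<s<\tau'$, the boundary value is the same difference minus $\pi$, which is negative.

The maximum principle for bounded harmonic functions allows the two exceptional boundary points. It gives $\Theta<2\nu((\tau'-\tau)/4)\le\psi$ outside $\Omega$. If $\zeta$ were outside $\Omega$, its definition would give $\Theta(\zeta)=\operatorname{Arg}(z'/z)=\psi$, a contradiction. □

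**Theorem 6.1.** *Let $d=2$ and $\kappa\ne\kappa^\perp$. Suppose that the junction is fully stressed, that (5.24) holds for $j=2,\dots,n$, and that*

$$
0\le t_1<t_2\le\pi,\qquad \phi:=\theta_2-\theta_1<\pi .
$$

*For every integer $N\ge0$, there is an inclusion with at most $N$ new nodes and $\mathcal T_H<0$ if and only if*

$$
\phi<\phi_N:=2(N+1)\arctan\Big(\mu\tan\frac{t_2-t_1}{4(N+1)}\Big).\tag{6.25}
$$

*The numbers $\phi_N$ increase strictly to $D(t_1,t_2)=\mu(t_2-t_1)/2$, and*

$$
D(t_1,t_2)-\phi_N=\frac{\mu(\mu^2-1)(t_2-t_1)^3}{96\,(N+1)^2}+O(N^{-4})\qquad(N\to\infty).
$$

*Proof.* The last assertions follow from the strict concavity of $\nu$ on $[0,\pi/2]$ and from $\nu(s)=\mu s-\frac13\mu(\mu^2-1)s^3+O(s^5)$.

*The case $\phi\ge\phi_N$.* Let $H$ have at most $N$ new nodes. Choose angles $\theta_1=\vartheta_0<\dots<\vartheta_{N+1}=\theta_2$ whose rays contain all vertices of $H$ in the sector between $\mathbf e_1$ and $\mathbf e_2$. The inverse function $\nu^{-1}$ is convex on $[0,\pi/2]$, so

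$$
\sum_{k=0}^N4\nu^{-1}\Big(\frac{\vartheta_{k+1}-\vartheta_k}2\Big)\ge4(N+1)\,\nu^{-1}\Big(\frac{\phi}{2(N+1)}\Big)\ge t_2-t_1 .
$$

We can therefore choose $t_1=\tau_0<\dots<\tau_{N+1}=t_2$ with

$$
2\nu\Big(\frac{\tau_{k+1}-\tau_k}4\Big)\le\vartheta_{k+1}-\vartheta_k .
$$

Define $\sigma u(z)=Q(\tau_k)z$ on the ray of argument $\vartheta_k$. For $\theta_2\le\arg z\le\theta_{n+1}$, define $\sigma u(z)=zq(\arg z)$, where $q$ is a path with $q(\theta_j)=Q(t_j)$. This path exists by Lemma 5.2 and the hypothesis.

Take two points at which $u$ is defined. The rays and the origin divide the segment between them into finitely many pieces. Each piece is radial, lies in a convex sector on which $q$ is a path, or joins two consecutive rays $\vartheta_k,\vartheta_{k+1}$. The difference quotient of $\sigma u$ over each piece lies in $\Omega$; in the last case this is Lemma 6.1. The quotient over the whole segment is a convex combination of these quotients.

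Thus $u$ is admissible on the vertices of $H$ together with $0$, and it satisfies (4.15). Lemma 4.2(a) gives $\mathcal T_H\ge0$.

*The case $\phi<\phi_N$.* Define $h>0$ by $2(N+1)\nu(h)=\phi$, and put

$$
\tau_k=t_1+4kh,\qquad\vartheta_k=\theta_1+2k\nu(h),\qquad 0\le k\le N+1 .
$$

Then $\vartheta_{N+1}=\theta_2$ and $\tau_{N+1}<t_2\le\pi$. Starting from $z_0=\varepsilon\mathbf e_1$, define

$$
z_{k+1}=z_k\,\frac{\sin(\tau_k+h)}{\sin(\tau_k+3h)}\,e^{2\mathrm i\nu(h)},\qquad0\le k\le N .
$$

The sines are positive, so $\arg z_k=\vartheta_k$. For small $\varepsilon>0$, all these points lie in $B$, and $z_0,z_{N+1}\in S$. Let $X$ consist of $0$, the terminals and the points $z_k$. Exactly $N$ points of $X$ lie off $S$.

Suppose that all inclusions with vertices in $X$ have $\mathcal T_H\ge0$. Let $u$ be given by Lemma 4.2(a), and set $y_k=\sigma u(z_k)-Q(\tau_k)z_k$. Then

$$
y_0=0,\qquad y_{N+1}=\big(Q(t_2)-Q(\tau_{N+1})\big)z_{N+1}.\tag{6.26}
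$$

Put $\zeta_k=Q(-\tau_k-2h)$. By (5.18),

$$
Q(\tau_k)-\zeta_k=2\sin(\tau_k+h)\,Q'(-h),\qquad Q(\tau_{k+1})-\zeta_k=2\sin(\tau_k+3h)\,Q'(h).
$$

Since $Q'(-h)/Q'(h)=e^{2\mathrm i\nu(h)}$, the recursion says that $z_{k+1}(Q(\tau_{k+1})-\zeta_k)=z_k(Q(\tau_k)-\zeta_k)$. It follows that

$$
\frac{Q(\tau_{k+1})z_{k+1}-Q(\tau_k)z_k}{z_{k+1}-z_k}=\zeta_k,\qquad
z_{k+1}-z_k=-z_k\,\frac{\sin(2h)\,Q'(\tau_k+2h)}{\sin(\tau_k+3h)\,Q'(h)} .
$$

The outer normal at $\zeta_k$ is $e^{\mathrm i\nu(\tau_k+2h)}$. Its product with $z_{k+1}-z_k$ is thus a positive multiple of

$$
R_k=-e^{\mathrm i(\vartheta_k+\nu(h))}.
$$

Likewise, the product of $z_k$ with the outer normal at $Q(\tau_k)$ is a positive multiple of $P_k=e^{\mathrm i(\vartheta_k-\nu(\tau_k))}$.

Admissibility for the pairs $(0,z_k)$ and $(z_k,z_{k+1})$ means that

$$
Q(\tau_k)+\frac{y_k}{z_k}\in\Omega,\qquad \zeta_k+\frac{y_{k+1}-y_k}{z_{k+1}-z_k}\in\Omega .
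$$

Write $\langle y,z\rangle=\operatorname{Re}(y\bar z)$. The supporting lines of $\Omega$ at $Q(\tau_k)$ and $\zeta_k$ give

$$
\langle y_k,P_k\rangle\le0,\qquad\langle y_{k+1}-y_k,R_k\rangle\le0 .\tag{6.27}
$$

Let $1\le k\le N$. Measured from the direction $-e^{\mathrm i\vartheta_k}$, the vectors $R_{k-1}$, $R_k$, $P_k$ have arguments $-\nu(h)$, $\nu(h)$, $\pi-\nu(\tau_k)$. Because $h<\tau_k<\pi-h$, these arguments increase and span less than $\pi$. Hence $R_k$ is a positive linear combination of $R_{k-1}$ and $P_k$.

From $y_0=0$ and (6.27) we get $\langle y_1,R_0\rangle\le0$. If $\langle y_k,R_{k-1}\rangle\le0$, the first inequality in (6.27) gives $\langle y_k,R_k\rangle\le0$, and the second then gives $\langle y_{k+1},R_k\rangle\le0$. By induction, $\langle y_{N+1},R_N\rangle\le0$.

On the other hand, let $\bar t=(t_2+\tau_{N+1})/2\in(h,\pi)$. By (6.26) and (5.18), $y_{N+1}$ is a positive multiple of $-\mathrm ie^{\mathrm i(\theta_2-\nu(\bar t))}$, while $R_N=-e^{\mathrm i(\theta_2-\nu(h))}$. Their inner product is a positive multiple of $\sin(\nu(\bar t)-\nu(h))>0$. This contradiction proves the theorem. □

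**Example 6.1.** Let $\kappa\ne\kappa^\perp$ and $\omega=0$. Let $G$ consist of two edges that meet at an angle $\phi\le\pi/2$. Define $w_1,w_2$ by (5.20), with $\gamma=\sqrt\alpha$, $t_1=0$ and $t_2=\pi/\mu$. These strains are realized by clamping the far end of the first edge, applying $F_2$ at the far end of the second, and applying $-F_1-F_2$ at the junction.

Here $D(t_1,t_2)=\pi/2$ and $D(t_2,t_1)=3\pi/2-\nu(t_2)<2\pi-\phi$. The junction is therefore unstable exactly when $\phi<\pi/2$. For $\phi_N\le\phi<\pi/2$, however, every inclusion with at most $N$ new nodes has a nonnegative topological derivative, whatever its geometry and cross-sections. As $\phi\uparrow\pi/2$, the least number of new nodes needed for a negative derivative is asymptotic to

$$
\left(\frac{\pi^3\,(1-\mu^{-2})}{96\,(\pi/2-\phi)}\right)^{1/2}.
$$

## 7. Unloaded junctions and further questions

We return to arbitrary $d\ge2$. If no force acts at the junction, as in the examples of [14], the homogeneous map of Lemma 4.2 can be taken linear.

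**Proposition 7.1.** *An unloaded junction is stable if and only if it is fully stressed and there is a $d\times d$ matrix $A$ with $A\mathbf e_j=w_j/\gamma$ for all $j$ and $|A\mathbf e|_{\mathbf e}\le1$ for all unit vectors $\mathbf e$.*

*Proof.* Sufficiency follows from Lemma 4.2(b). Conversely, let $u$ be given by that lemma. Put

$$
\xi_j=w_j/\gamma,\qquad p_j=K(\mathbf e_j)\xi_j,\qquad h_j(x)=|x|\,\big(K(x)^{-1}p_j\cdot p_j\big)^{1/2}.
$$

The function $h_j$ is positively homogeneous and smooth away from $0$. Set $b_j=\nabla h_j(\mathbf e_j)$. Then $b_j\cdot\mathbf e_j=h_j(\mathbf e_j)=p_j\cdot\xi_j=1$.

By (4.11) and the Cauchy–Schwarz inequality, $p_j\cdot(u(x)-u(y))\le h_j(x-y)$. Taking $x=R\mathbf e_j$ and letting $R\to\infty$ gives

$$
p_j\cdot u(y)\ge b_j\cdot y\qquad\text{for all } y .
$$

The balance of forces reads $\sum_{j=1}^nm_jp_j=0$. Hence $\sum_{j=1}^nm_jb_j\cdot y\le0$ for all $y$. This linear function must vanish, so all the displayed inequalities are equalities.

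In particular, $p_j\cdot(u(y+s\mathbf e_j)-u(y))=s$ for $s>0$. This is the equality case of the Cauchy–Schwarz inequality, and therefore $u(y+s\mathbf e_j)-u(y)=s\xi_j$. The mean value of $\nabla u$ over $B$ is a matrix with the required properties. □

**Example 7.1.** Suppose that $w_j=\beta\mathbf e_j$ with $\beta>0$, as in the symmetric stars of [14, Examples 6.2 and 6.3]. The map $u(x)=\kappa^{-1/2}x$ is admissible and maximizes each term $F_j\cdot(u(x_j)-u(0))$. Thus $W_B=\beta\sqrt\kappa\,M_S$, and (4.12) gives

$$
\mathcal T_*=-M_S\big(\gamma-\beta\sqrt\kappa\big)^2 .
$$

This value is attained by multiplying the cross-sections of $S$ by $\beta\sqrt\kappa/\gamma$. Under this loading, no change of topology does better than resizing the star, whatever its degree.

For a regular planar star with equal $\rho_j$ and $n\ge3$, the regular $n$-gon of the same cross-section has

$$
C_H=\frac{C_S}{2\sin(\pi/n)},\qquad M_H=2\sin(\pi/n)\,M_S .
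$$

For $n=6$ the derivative in (3.8) is therefore zero. This differs from the negative value stated in equation (6.97) of the preprint of [14].

**Remark 7.1.** Two questions are left open. For loaded junctions with $d\ge3$ and $\kappa\ne\kappa^\perp$, we have no explicit form of the criterion in Lemma 4.2. If the cross-sections of the inclusion are prescribed, our stability conditions remain sufficient, but we do not claim that they are necessary.
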